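\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}

\title{A Direct Convergence Proof for GMRES with $\epsilon$-Accurate\\
Preconditioning of Consistent Singular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jiao and Chen that GMRES,
right-preconditioned by an $\epsilon$-accurate approximate generalized
inverse with $\epsilon<1$, solves every consistent linear system from every
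initial guess. As in their theorem, the matrix may be singular, the
arithmetic is exact, and there are no restarts. The original proof shows
that the preconditioned matrix has the right range and has index at most
one, and then applies the theory of GMRES for singular matrices. We replace
these steps by a single estimate, which compares GMRES with iterative
refinement and uses only the definitions. The same estimate bounds the
relative residual at step $k$ by $\kappa(X)\epsilon^k$, where $X$ is the
change of basis in which the accuracy is measured.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the iterative solution of
\begin{equation}\label{eq:system}
  Ax=b,\qquad b\in\Ran(A),
\end{equation}
where $A\in\R^{n\times n}\setminus\{0\}$ has rank $r$, and $\Ran(A)$ is its
range. Since the system is consistent, its least-squares (LS) solutions are
its exact solutions. When $A$ is singular, GMRES \cite{SS} may nevertheless
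stop without finding one \cite{BW}. A right preconditioner $G$, itself
possibly singular, can prevent this.

Jiao and Chen \cite{JC} proposed choosing $G$ to approximate a
\emph{generalized inverse}, that is, a matrix $A^g$ with $AA^gA=A$. They
call $G$ an \emph{$\epsilon$-accurate approximate generalized inverse}
(AGI) if $AG$ is at distance $\epsilon<1$ from a projector $AA^g$, where the
distance is measured in an eigenbasis $X$ of that projector. Their main
convergence theorem \cite[Theorem~3.9]{JC} says that, in exact arithmetic,
unrestarted GMRES with such a preconditioner solves \eqref{eq:system} from
any initial guess. Their guarantee for hybrid incomplete factorization
rests on this theorem.

In this note, we prove the theorem directly. On $\Ran(A)$, the matrix $I-AG$
agrees with $AA^g-AG$, whose powers decay like $\epsilon^k$. The minimal
residual at step $k$ is therefore at most
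\[
  \|(I-AG)^kr_0\|=\|(AA^g-AG)^kr_0\|\le\kappa(X)\,\epsilon^k\|r_0\|,
\]
where $r_0$ is the initial residual and $\kappa(X)=\|X\|\|X^{-1}\|$. But the
minimal residual is constant once the Krylov subspaces stop growing, so that
constant is zero. The argument needs no auxiliary lemma and no previous
convergence theorem, and it gives a rate that is not stated in
\cite[Theorem~3.9]{JC}. We do not treat inconsistent systems or rounding
errors.

Section~\ref{sec:background} fixes the notation for GMRES and discusses
earlier work. Section~\ref{sec:main} proves the convergence theorem, after a
direct proof of its companion on one-step convergence
\cite[Theorem~3.6]{JC}. Section~\ref{sec:examples} gives two examples, on the
rate and on the hypothesis, and section~\ref{sec:conclusions} concludes.

\section{Preconditioned GMRES and related analyses}\label{sec:background}

Throughout, $\|\cdot\|$ is the 2-norm and $\Nul(\cdot)$ is the null space.
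GMRES is run in exact arithmetic and without restarts.

\subsection{Krylov subspaces with right preconditioning}\label{sec:krylov}

Given $G\in\R^{n\times n}$ and $x_0\in\R^n$, let $r_0=b-Ax_0$,
$\K_0=\{0\}$, and
\[
  \K_k=\operatorname{span}\{r_0,\,AGr_0,\,\dots,\,(AG)^{k-1}r_0\}.
\]
Let $d$ be the least $k$ with $\K_{k+1}=\K_k$. Then $\K_d$ is invariant
under $AG$, so
\begin{equation}\label{eq:stable}
  \dim\K_k=k\quad(k\le d),\qquad \K_k=\K_d\quad(k\ge d).
\end{equation}
All these subspaces lie in $\Ran(A)$, and hence $d\le r$.

At step $k$, GMRES with right preconditioner $G$ returns $x_k=x_0+Gy_k$,
where $y_k$ attains
\begin{equation}\label{eq:min}
  \mu_k=\min_{y\in\K_k}\|r_0-AGy\|
       =\min_{\deg p\le k,\ p(0)=1}\|p(AG)r_0\|.
\end{equation}
Thus $\mu_k=\|b-Ax_k\|$. The algorithm ends by step $d$, but
\eqref{eq:min} defines $\mu_k$ for every $k\ge0$. Following \cite{BW}, we say
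that GMRES \emph{breaks down} at step $k$ if $\dim(AG\K_k)<k$. In the absence
of breakdown, $y_k$ is unique.

\subsection{Review of related proofs}\label{sec:related}

The only earlier proof of the convergence theorem that we know is the one in
\cite{JC}; the sequel \cite{CJ} restates the theorem without proof. That proof
has three stages. A norm estimate and a rank count give $\Ran(AG)=\Ran(A)$
\cite[Lemma~3.10]{JC}. A second estimate gives $\Ran(AG)\cap\Nul(AG)=\{0\}$
\cite[Lemma~3.11]{JC}. These two facts are then inserted into
\cite[Theorem~2.2]{JC}, which relies on the breakdown criterion of Brown and
Walker \cite[Theorem~2.6]{BW} and on a result of Hayami, Yin, and Ito
\cite[Theorem~3.1]{HYI}. Our proof uses none of these stages.

The closest other result is due to Morikuni \cite[Theorems~2.4 and~2.5]{Mor},
who treated nonsingular preconditioners built from semiconvergent matrix
splittings. He first obtained termination from a Jordan form and the
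index-one criterion, and afterwards bounded the residuals. We proceed in the
opposite order, so that termination is a consequence of the bound.

The ingredients of our argument are classical. The comparison of a
minimal-residual method with a stationary iteration is textbook material
\cite{Gre}; Zhou et al.\ \cite[Appendix~A]{ZGPS} recently derived GMRES
convergence for nonsingular systems from a bound on $I-AG$ in the energy
norm. Hayami and Sugihara \cite{HS} analyzed GMRES on singular systems by
separating the component in $\Ran(A)$. Measuring $AG$ against a projector onto
$\Ran(A)$, and taking powers of the difference, is familiar from iterative
methods for the pseudoinverse \cite[Chapter~7]{BG}. Our contribution is the
observation that these ideas prove the theorem of Jiao and Chen in one step.

\section{Convergence with exact and approximate generalized inverses}
\label{sec:main}

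\subsection{Preliminary: the definition of accuracy}

The identity $AA^gA=A$ says precisely that
\begin{equation}\label{eq:identity}
  AA^gv=v\qquad\text{for all }v\in\Ran(A).
\end{equation}
Write $J=\operatorname{diag}(I_r,0)\in\R^{n\times n}$. The following is
\cite[Definition~3.8]{JC}, with the condition on $X$ written out. There, the
condition is imposed by reference to \cite[Proposition~3.4]{JC}.

\begin{definition}\label{def:agi}
A matrix $G\in\R^{n\times n}$ is an \emph{$\epsilon$-accurate AGI} of $A$ if
there are a generalized inverse $A^g$ and a nonsingular $X\in\R^{n\times n}$
such that
\[
  X^{-1}AA^gX=J\qquad\text{and}\qquad\|X^{-1}AGX-J\|=\epsilon<1.
\]
\end{definition}

\subsection{Exact generalized inverses}

We first record the characterization of optimal preconditioners in
\cite[Theorem~3.6]{JC}. It is not needed in section~\ref{sec:approx}.

\begin{theorem}\label{thm:exact}
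GMRES with right preconditioner $G$ solves \eqref{eq:system} in at most one
step for all $b\in\Ran(A)$ and $x_0\in\R^n$ if and only if $G=\alpha A^g$ for
some generalized inverse $A^g$ and some $\alpha\ne0$.
\end{theorem}

\begin{proof}
If $G=\alpha A^g$, then $y=r_0/\alpha\in\K_1$ satisfies $AGy=r_0$ by
\eqref{eq:identity}. Conversely, take $x_0=0$. Then $\mu_1=0$ means that $b$
is a multiple of $AGb$, so every nonzero $b\in\Ran(A)$ is an eigenvector of
$AG$ with a nonzero eigenvalue. The sum of two eigenvectors with different
eigenvalues is nonzero and is not an eigenvector, so all these eigenvalues
equal one number $\alpha$. Thus $AGA=\alpha A$, and $G/\alpha$ is a
generalized inverse.
\end{proof}

\subsection{Approximate generalized inverses}\label{sec:approx}

The next theorem is \cite[Theorem~3.9]{JC}, together with a residual bound.

\begin{theorem}\label{thm:main}
Let $G$ be an $\epsilon$-accurate AGI of $A$, with $X$ as in
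Definition~\ref{def:agi}. For all $b\in\Ran(A)$ and $x_0\in\R^n$, GMRES with
right preconditioner $G$ reaches a solution of \eqref{eq:system} at step
$d\le\operatorname{rank}(A)$, without breakdown. Moreover,
\[
  \|b-Ax_k\|\le\kappa(X)\,\epsilon^k\,\|b-Ax_0\|\qquad(1\le k\le d).
\]
\end{theorem}

\begin{proof}
Let $E=AA^g-AG$, so that $\|X^{-1}EX\|=\epsilon$. The subspace $\Ran(A)$
contains $r_0$ and is invariant under $E$, and on this subspace $E=I-AG$ by
\eqref{eq:identity}. Taking $p(z)=(1-z)^k$ in \eqref{eq:min}, we obtain for
every $k\ge1$
\begin{equation}\label{eq:key}
  \mu_k\le\|(I-AG)^kr_0\|=\|E^kr_0\|\le\kappa(X)\,\epsilon^k\|r_0\|.
\end{equation}
By \eqref{eq:stable}, the left-hand side equals $\mu_d$ for all $k\ge d$.
Letting $k\to\infty$ gives $\mu_d=0$, that is, $Ax_d=b$.

In particular, $AG\K_d$ contains $r_0$. It also contains $(AG)^jr_0$ for
$1\le j<d$, and hence all of $\K_d$. So $AG$ is injective on $\K_d$, and no
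step $k\le d$ breaks down.
\end{proof}

\begin{remark}
The proof applies unchanged to complex $m\times n$ matrices $A$, with $G$ of
size $n\times m$ and with $X$ and $J$ of size $m\times m$. It also covers
restarted GMRES whenever the cycle length $\ell$ satisfies
$\kappa(X)\epsilon^\ell<1$, since by \eqref{eq:key} each cycle multiplies the
residual norm by at most this factor.
\end{remark}

The vector $(I-AG)^kr_0$ in \eqref{eq:key} is the residual after $k$ steps of
iterative refinement with $G$. This is the natural method to compare with:
Appendix~\ref{app:refinement} shows that it converges to a solution for all
consistent systems and all initial guesses exactly when $G$ satisfies
Definition~\ref{def:agi} for some $\epsilon<1$.

\section{Examples}\label{sec:examples}

\subsection{Sharpness of the rate and of the step count}

Let $r\ge2$ and $0<\epsilon<1$, and let $S\in\R^{r\times r}$ be the shift with
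$Se_j=e_{j+1}$ for $j<r$ and $Se_r=0$. Take $A=A^g=J$, $X=I$, and
$G=\operatorname{diag}(I_r-\epsilon S,0)$. Then $G$ is an $\epsilon$-accurate
AGI. Let $b=e_1$ and $x_0=0$. Every polynomial in \eqref{eq:min} has the form
$p(z)=\sum_{j=0}^kc_j(1-z)^j$ with $\sum_jc_j=1$, and for $k<r$ we have
$p(AG)r_0=\sum_jc_j\epsilon^je_{j+1}$. By the Cauchy--Schwarz inequality,
\[
  \mu_k\ge\Bigl(\sum_{j=0}^k\epsilon^{-2j}\Bigr)^{-1/2}
       \ge\sqrt{1-\epsilon^2}\;\epsilon^k\qquad(k<r).
\]
Thus GMRES needs all $r$ steps, and until then it is within the factor
$\sqrt{1-\epsilon^2}$ of the bound in Theorem~\ref{thm:main}.

\subsection{Necessity of the condition on the basis}

The condition $X^{-1}AA^gX=J$ is used in the original proof as well as in
ours. It is not repeated in the restatement \cite[Definition~3]{CJ}, but it
cannot be dropped. Take $G=X=I$, $x_0=0$, and
\[
  A=\frac12\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad
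  b=\begin{bmatrix}1\\1\end{bmatrix}\in\Ran(A).
\]
Then $\sqrt2\,(A-J)$ is orthogonal, so $\|X^{-1}AGX-J\|=1/\sqrt2<1$. However,
$AGb=0$, so $\mu_k=\|b\|$ for every $k$. The matrix $A$ is the
two-dimensional case of MacDonald's approximation of a rank-one projection by
nilpotents \cite{Mac}.

\section{Conclusions}\label{sec:conclusions}

For consistent systems in exact arithmetic, the convergence of GMRES with an
$\epsilon$-accurate AGI follows from the estimate \eqref{eq:key} and the
stabilization of the Krylov subspaces. The estimate also shows the roles of
the two quantities that Jiao and Chen call accuracy and stability: $\epsilon$
is the rate in the residual bound, and $\kappa(X)$ is its constant. The
argument requires $r_0\in\Ran(A)$, so it does not apply to inconsistent
systems.

\appendix

\section{Accuracy and iterative refinement}\label{app:refinement}

The following proposition explains the choice of polynomial in
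\eqref{eq:key}; no result above depends on it. The inner product in its proof
is the standard one associated with Stein's theorem \cite{Ste}.

\begin{proposition}
A matrix $G$ is an $\epsilon$-accurate AGI of $A$ for some $\epsilon<1$ if and
only if the iteration $u_{k+1}=u_k+G(b-Au_k)$ converges to a solution of
\eqref{eq:system} for all $b\in\Ran(A)$ and $u_0\in\R^n$.
\end{proposition}

\begin{proof}
Let $T$ be the restriction of $I-AG$ to $\Ran(A)$, so that
$b-Au_k=T^k(b-Au_0)$. If $G$ is an $\epsilon$-accurate AGI, these residuals
decay geometrically by \eqref{eq:key}. So do the increments $u_{k+1}-u_k$,
and hence $u_k$ converges to a solution.

Conversely, convergence for all $b\in\Ran(A)$ and $u_0=0$ gives $T^k\to0$, so
$T$ has spectral radius less than one. Then $AG$ maps $\Ran(A)$ bijectively
onto itself. Since $\Ran(AG)\subseteq\Ran(A)$, it follows that
$\R^n=\Ran(A)\oplus\Nul(AG)$. Define an inner product on $\Ran(A)$ by
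\[
  \langle v,w\rangle_*=\sum_{k\ge0}(T^kv)^{\mathsf T}(T^kw).
\]
It satisfies $\|Tv\|_*^2=\|v\|_*^2-\|v\|^2$, so $\|T\|_*<1$ by compactness of
the unit sphere. Let the columns of $X$ be a $*$-orthonormal basis of
$\Ran(A)$ followed by a basis of $\Nul(AG)$. Then $P=XJX^{-1}$ is a projector
onto $\Ran(A)$. With $A^+$ the pseudoinverse, $A^g=A^+P$ satisfies $AA^g=P$
and $AA^gA=A$. Finally, $X^{-1}AGX-J=\operatorname{diag}(-\widehat T,0)$,
where $\widehat T$ is the matrix of $T$ in the chosen basis, and
$\|\widehat T\|=\|T\|_*<1$.
\end{proof}

\end{document}
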